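# EXPONENTIAL ORACLE COMPLEXITY OF APPROXIMATE STATIONARITY OVER THE COMMON FIXED POINTS OF QUASI-NONEXPANSIVE AND DEMICONTRACTIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a smooth, possibly nonconvex objective over the common fixed points of a demicontractive and a quasi-nonexpansive self-mapping of the unit ball of a Hilbert space. The gradient is assumed to be 1-Lipschitz and bounded by 1. The task is to find a point with variational inequality gap at most $\varepsilon$ and fixed point residual at most $\delta$. For a fixed demicontractivity constant, we construct a deterministic method that uses $2^{O(1/\varepsilon^2)}\delta^{-2}$ evaluations of the mappings when $\delta\le\varepsilon\le1$. For small $\varepsilon$, we prove that $2^{\Omega(1/\varepsilon^2)}$ evaluations are necessary. This holds for randomized algorithms that know the objective completely, in dimension polynomial in $1/\varepsilon$. For $\delta=\varepsilon^{16}$ it holds for quasi-nonexpansive mappings with any fixed Lipschitz constant greater than 1, whereas polynomially many evaluations suffice for nonexpansive mappings. As an application, we obtain the lower bound $2^{\Omega(1/\varepsilon)}$ for an explicit indefinite quadratic form.

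**Keywords:** Fixed point optimization, Demicontractive mapping, Quasi-nonexpansive mapping, Stationary point, Oracle complexity.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $K\subset H$ is a nonempty closed convex set of diameter at most $D$. Let $\lambda\in[0,1)$. A mapping $T:K\to K$ is *$\lambda$-strictly pseudocontractive* if

$$\|Tx-Ty\|^2\le\|x-y\|^2+\lambda\|(x-Tx)-(y-Ty)\|^2,\quad\forall x,y\in K. \tag{1.1}$$

It is *$\lambda$-demicontractive* if $Fix(T)\ne\emptyset$ and (1.1) holds for $x\in K$ and $y\in Fix(T)$. For $\lambda=0$ these are the *nonexpansive* and the *quasi-nonexpansive* mappings, respectively.

Let $T_1:K\to K$ be $\lambda$-demicontractive and $T_2:K\to K$ quasi-nonexpansive, with $\Gamma:=Fix(T_1)\cap Fix(T_2)\neq\emptyset$. Let $g$ be a differentiable function whose gradient is $L$-Lipschitz on $K$. The stationary points of $g$ on $\Gamma$ are the solutions of the problem

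$$\text{find }x^*\in\Gamma\text{ such that }\langle\nabla g(x^*),x^*-p\rangle\le0,\quad\forall p\in\Gamma. \tag{1.2}$$

For strongly convex $g$ and nonexpansive mappings, (1.2) is solved by Yamada's hybrid steepest descent method [15]; see [8] for a quantitative analysis. The theory was extended to quasi-nonexpansive mappings by Yamada and Ogura [16] and to demicontractive mappings by Maingé [10]. Sow [12] considered the iteration

$$\begin{cases}z_n=\theta_nx_n+(1-\theta_n)T_1x_n,\\ y_n=\beta_nz_n+(1-\beta_n)T_2z_n,\\ x_{n+1}=P_K(I-\eta\alpha_n\nabla g)y_n.\end{cases}$$

He proved its strong convergence for strongly convex $g$, under demiclosedness and suitable conditions on the parameters. In these results the larger classes of mappings are handled by essentially the same methods as nonexpansive ones.

Convexity of $g$ is not always available. Motivated by power control, Iiduka [6] studied variational inequalities for a merely continuous operator over the fixed points of a nonexpansive mapping. It is natural to ask whether passing to demicontractive mappings is still harmless when $g$ is not convex.

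To make the question precise, put

$$r(x):=\max_{i=1,2}\|x-T_ix\|,\qquad \mathrm{Gap}(x):=\sup_{p\in\Gamma}\langle\nabla g(x),x-p\rangle .$$

**Definition 1.1.** A point $x\in K$ is an *$(\varepsilon,\delta)$-solution* of (1.2) if $\mathrm{Gap}(x)\le\varepsilon$ and $r(x)\le\delta$.

**Definition 1.2.** An *algorithm* knows $K$, $g$, $\lambda$, $\varepsilon$ and $\delta$. It learns about the mappings only through *evaluations*, each of which returns the exact values $T_1x,T_2x$ at a chosen $x\in K$. Its queries and its output are arbitrary measurable functions of the earlier answers and of a random seed.

Definition 1.1 is the fixed point form of the criterion of Jiang, Abolfazli, Mokhtari and Yazdandoost Hamedani [7]. They obtained polynomial bounds for nonconvex $g$ when $\Gamma$ is the solution set of a smooth convex problem. Cao et al. [2] obtained polynomial bounds for nonconvex lower-level problems, under a different criterion of multiplier type.

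We show that the answer to the question is negative, and we determine the order of the exponent. Let $K$ be the unit ball, let $L=1$ and $\|\nabla g\|\le1$, and fix $\lambda$. For small $\varepsilon$ and $2^{-1/\varepsilon^2}\le\delta\le\varepsilon$, the number of evaluations needed, in the worst case over all dimensions, is as follows.

| Objective | Strictly pseudocontractive mappings | Quasi-nonexpansive or demicontractive mappings |
|---|---|---|
| convex | polynomial in $1/\varepsilon,1/\delta$ | polynomial in $1/\varepsilon,1/\delta$ |
| quadratic | polynomial in $1/\varepsilon,1/\delta$ | at least $2^{\Omega(1/\varepsilon)}$ |
| smooth | polynomial in $1/\varepsilon,1/\delta$ | $2^{\Theta(1/\varepsilon^2)}$ |

The two exponential entries are our contribution. The polynomial entries follow from standard arguments and are proved for comparison.

Exponential lower bounds are known for Brouwer fixed points [5] and for constrained nonsmooth stationarity [4]. Our setting is different: the objective is smooth, the feasible set is convex, and a point with $r(x)\le\delta$ can be found with $O(\delta^{-2})$ evaluations. Smooth stationarity without constraints has polynomial complexity [3]. To our knowledge, no superpolynomial lower bound was known for the task in Definition 1.1.

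Our method combines shrinking projections [13] with a backtracking rule in the style of finite injury arguments from recursion theory. The lower bound uses chain functions as in [3] and the hiding of directions as in [11, 14]. The new ingredient is to arrange the chain along a tour of a binary tree, so that the term created on going down an edge is cancelled on coming back up. Exponentially many directions then have to be discovered in order, although only a short chain is active at any time.

## 2. Preliminaries

We write $P_C$ for the metric projection onto a nonempty closed convex set $C$, and put

$$\gamma:=\frac{1-\lambda}{2},\qquad \Delta:=\sup_Kg-\inf_Kg.$$

We often use the following fact. If $f-\mu\|\cdot\|^2$ is convex and $x$ minimizes $f$ on a convex set $C$, then

$$f(p)\ge f(x)+\mu\|p-x\|^2,\quad\forall p\in C. \tag{2.1}$$

**Lemma 2.1.** *Let $r(x)=\|x-T_ix\|>0$. Then the half-space*

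$$\mathcal H(x):=\{p\in H:\langle x-T_ix,x-p\rangle\ge\gamma\, r(x)^2\}$$

*contains $\Gamma$, and its distance from $x$ is $\gamma r(x)$.*

*Proof.* Both mappings are $\lambda$-demicontractive. Expand $\|T_ix-p\|^2=\|(x-p)-(x-T_ix)\|^2$ in the defining inequality. □

**Lemma 2.2.** *Let $S\subset K$ be closed and convex, and let $\delta'>0$. With at most $1+D^2/(\gamma\delta')^2$ evaluations, one can either find $x\in S$ with $r(x)\le\delta'$ or establish that $S\cap\Gamma=\emptyset$.*

*Proof.* Fix $z\in K$ and start with $C=S$. While $C\ne\emptyset$, evaluate at $x=P_Cz$. Stop if $r(x)\le\delta'$, and otherwise replace $C$ by $C\cap\mathcal H(x)$. The set $C$ always contains $S\cap\Gamma$. By (2.1), the $j$-th query satisfies $(j-1)(\gamma\delta')^2\le\|x-z\|^2\le D^2$. □

**Lemma 2.3.** *Let $N\ge2$, $\nu>0$ and $d\ge4\nu^{-2}\ln N$. There are unit vectors $e_1,\dots,e_N\in\mathbb R^d$ with $|\langle e_i,e_j\rangle|\le\nu$ for $i\ne j$. The isometries*

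$$E_i:\mathbb R^2\to\mathbb R^{2d},\qquad E_i(\alpha,\beta):=(\alpha e_i,\beta e_i),$$

*satisfy $E_i^*E_j=\langle e_i,e_j\rangle I$ and have the following properties.*

*(a) For every index set $J$, the map $x\mapsto(E_i^*x)_{i\in J}$ has norm at most $\sqrt{1+\nu|J|}$.*

*(b) If $\|x\|\le1$, $\zeta>0$ and $\nu\le\zeta^2/2$, then $\|E_i^*x\|\ge\zeta$ for at most $2/\zeta^2$ indices $i$.*

*Proof.* Take independent uniform vectors in $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, some pair violates the bound with probability at most $N(N-1)e^{-d\nu^2/2}<1$. The Gram matrix of $(e_i)_{i\in J}$ has norm at most $1+\nu|J|$, which gives (a). For the set $J$ of indices in (b), part (a) gives $|J|\zeta^2\le1+|J|\zeta^2/2$. □

## 3. Main Results

We begin with a method for (1.2) that needs neither convexity of $g$ nor any continuity of the mappings. Put

$$\rho:=\frac{\varepsilon}{9LD},\qquad h:=L\rho^2,\qquad q_y(p):=g(y)+\langle\nabla g(y),p-y\rangle+L\|p-y\|^2 .$$

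Since $\nabla g$ is $L$-Lipschitz,

$$g(p)\le q_y(p)\le g(p)+\tfrac32L\|p-y\|^2,\quad\forall y,p\in K. \tag{3.1}$$

For a nonempty closed convex set $C\subset K$, define

$$F(y,C):=\min_Cq_y,\qquad \ell(y,C):=\lfloor F(y,C)/h\rfloor .$$

The minimum is attained at $P_C\big(y-\frac1{2L}\nabla g(y)\big)$. The method maintains a set $C\supset\Gamma$ and a list $(y_0,\dots,y_k)$ of varying length.

**Algorithm 3.1.**

**Step 0.** Choose $y_0\in K$. Start with $C=K$ and the list $(y_0)$.

**Step 1.** Let $y_k$ be the last entry of the list. Evaluate $T_1$ and $T_2$ at
$$x=P_C\big(y_k-\tfrac1{2L}\nabla g(y_k)\big).$$

**Step 2.** If $r(x)\le\delta$, go to Step 3. Otherwise put $C'=C\cap\mathcal H(x)$. If $\ell(y_i,C')>\ell(y_i,C)$ for some $i$, take the least such $i$ and delete all entries after $y_i$. Set $C:=C'$ and return to Step 1.

**Step 3.** If $\|x-y_k\|\le3\rho$, output $x$. Otherwise append $x$ to the list and return to Step 1.

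**Theorem 3.1.** *Let $0<\varepsilon\le LD^2$ and $\delta>0$. Algorithm 3.1 outputs an $(\varepsilon,\delta)$-solution after at most*

$$\Big(1+\frac{\Delta}{LD^2}\Big)\Big(1+\frac{D^2}{\gamma^2\delta^2}\Big)\,2^{C_0(LD^2/\varepsilon)^2}$$

*evaluations, where $C_0$ is an absolute constant.*

*Proof.* By Lemma 2.1, $\Gamma\subset C$ throughout. Hence the point $x$ of Step 1 satisfies $\langle\nabla g(y_k)+2L(x-y_k),x-p\rangle\le0$ for all $p\in\Gamma$. This gives

$$\mathrm{Gap}(x)\le3LD\|x-y_k\|,$$

so any output is an $(\varepsilon,\delta)$-solution.

To count the evaluations, attach to each state the word $(\ell_0,\dots,\ell_k)$, where $\ell_i=\ell(y_i,C)$. By the deletion rule, the letters $\ell_0,\dots,\ell_i$ do not change while $y_{i+1}$ stays in the list.

We claim that

$$\ell_0>\ell_1>\dots>\ell_{k-1}. \tag{3.2}$$

It suffices to show that $\ell_k<\ell_{k-1}$ whenever $k\ge1$ and a point $x$ is about to be appended. Let $C^0\supset C$ be the set in use when $y_k$ was appended, so that $y_k$ minimizes $q_{y_{k-1}}$ on $C^0$. Let $x'$ minimize $q_{y_{k-1}}$ on $C$. Since $\ell_{k-1}$ has not changed, (2.1) gives

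$$L\|x'-y_k\|^2\le F(y_{k-1},C)-F(y_{k-1},C^0)<h.$$

Thus $\|x'-y_k\|<\rho$. Since $\|x-y_k\|>3\rho$, we get $\|x-x'\|>2\rho$. By (2.1) and (3.1),

$$F(y_k,C)+4h\le q_{y_k}(x')\le g(x')+\tfrac32h\le F(y_{k-1},C)+\tfrac32h .$$

This proves (3.2).

Put $n=\lceil3D^2/(2\rho^2)\rceil$. By (3.1), each $F(y_i,C)$ lies between $\inf_Cg$ and $\inf_Cg+nh$. Therefore $|\ell_i-\ell_0|\le n$, and $\ell_0$ takes at most $\Delta/h+n+2$ values. Given $\ell_0$, the letters $\ell_1,\dots,\ell_{k-1}$ are determined by a subset of an $n$-element set, because of (3.2). So there are at most

$$(\Delta/h+n+2)(2n+2)2^n$$

possible words.

Order the words lexicographically, with a proper prefix preceding its extensions. Every change of the word is a strict increase, so a word that has been left never returns. An iteration that neither stops nor changes the word makes a cut. By Lemma 2.1 and (2.1), this cut raises $F(y_k,C)$ by at least $L\gamma^2\delta^2$, within an interval of length $h$. Each word therefore accounts for at most $1+\rho^2/(\gamma\delta)^2$ evaluations.

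The bound follows, since $\rho\le D$, $\Delta/h\le n\Delta/(LD^2)$ and $n\le123(LD^2/\varepsilon)^2$. □

We next prepare the lower bound. In this construction, $0<\delta\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is an absolute constant small enough for the numerical inequalities below. Let $m$ be an integer and $w$ a real number such that

$$2\le m\le\varepsilon^{-2},\qquad 5\varepsilon<w\le\tfrac1{10}.$$

Put

$$\zeta=\varepsilon^4,\quad \nu=\varepsilon^{11},\quad B=6/\varepsilon,\quad M=2^{m+1}-3,\quad N=M+\lceil200M^2/\zeta^2\rceil .$$

Fix $E_1,\dots,E_N$ as in Lemma 2.3, with $d=\lceil4\nu^{-2}\ln N\rceil$. Then $2d+1\le\varepsilon^{-25}$.

Take the complete binary tree with $m$ levels and attach an extra vertex $o$ above its root. Let $o=v_0,v_1,\dots,v_M$ be the walk that goes from $o$ to the root and then makes a depth-first tour of the tree, ending at the root. For a real function $\xi$ on the vertices, define $b_j(\xi)\in\mathbb R^2$ by

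$$b_j(\xi)=\begin{cases}\big(\xi(v_{j-1}),\,\xi(v_j)\big)&\text{if step }j\text{ goes down},\\ \big(-\xi(v_j),\,\xi(v_{j-1})\big)&\text{if step }j\text{ goes up}.\end{cases}$$

Suppose that $\psi(-\alpha,\beta)=-\psi(\alpha,\beta)$. Then the two traversals of an edge give opposite values of $\psi(b_j(\xi))$. Consequently,

$$G_t(\xi):=\sum_{j=1}^t\psi(b_j(\xi))=\sum_{i=1}^k\psi(\xi_{i-1},\xi_i), \tag{3.3}$$

where $\xi_0,\dots,\xi_k$ are the values of $\xi$ along the simple path from $o$ to $v_t$. Here $k\le m$.

Let

$$Z_0:=\Big\{\xi\ge0:\ \xi(o)=w,\ \ \sum_v\xi(v)^2\le\tfrac1{25},\ \ \sum_v\xi(v)\le\tfrac1\varepsilon\Big\},$$

and let $Z\subset Z_0$ be a closed convex set containing $w\mathbf 1_{\{o\}}$. For an injection $\iota:\{1,\dots,M\}\to\{1,\dots,N\}$, define

$$X_t\xi:=\sum_{j=1}^tE_{\iota(j)}b_j(\xi),\qquad \Lambda_t:=X_t(Z).$$

The compact convex set $\Lambda_t$ depends only on $\iota(1),\dots,\iota(t)$. Each vertex occurs in at most six steps. Hence, for $\xi\in Z$,

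$$\sum_j\|b_j(\xi)\|\le B,\qquad \sum_j\|b_j(\xi)\|^2\le\tfrac6{25},\qquad \|X_t\xi\|^2\le\tfrac6{25}+\nu B^2\le\tfrac14. \tag{3.4}$$

Moreover,

$$\|E_{\iota(j)}^*X_t\xi-b_j(\xi)\|\le\nu B\ \ (j\le t),\qquad \|E_i^*X_t\xi\|\le\nu B\ \ \big(i\notin\{\iota(1),\dots,\iota(t)\}\big). \tag{3.5}$$

The next lemma reduces the lower bound to one property of the objective.

**Lemma 3.1.** *Let $g:\mathbb R^{2d}\to\mathbb R$ be differentiable, with $\nabla g(0)=0$ and $\nabla g$ 1-Lipschitz on the unit ball. Assume:*

**(G)** *For every injection $\iota$, every $1\le t<M$ and every $\xi\in Z$ with $\xi(v_t)\le5\varepsilon$, there is $p\in\Lambda_M$ such that $\langle\nabla g(X_t\xi),X_t\xi-p\rangle\ge20\varepsilon$.*

*Let $K$ be the unit ball of $\mathbb R^{2d}\times\mathbb R$, and regard $g$ as independent of the last coordinate. Consider any algorithm making fewer than $M$ evaluations. Then there is a quasi-nonexpansive, $(1+\delta\varepsilon^{-15})$-Lipschitz mapping $T:K\to K$ such that, for $T_1=T_2=T$, the algorithm outputs an $(\varepsilon,\delta)$-solution with probability at most $1/50$.*

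*Proof.* The proof has four parts.

**Part 1. Construction of the mapping.** Fix $\iota$ and $s^*\in[0,\frac12]$. For $x$ in the unit ball of $\mathbb R^{2d}$, put $c_j(x)=\|E_{\iota(j)}^*x\|$. Define $\mu_0=1$ and

$$\mu_j(x)=P_{[0,1]}\Big(\zeta^{-1}\max_{j\le k\le M}c_k(x)-1\Big)\quad(1\le j\le M).$$

For $0\le t<M$, put $\omega_t=\mu_t-\mu_{t+1}$. These weights are nonnegative and sum to $1-\mu_M$. They satisfy

$$\omega_t(x)>0\ \Longrightarrow\ c_j(x)<2\zeta\ \text{ for all }j>t. \tag{3.6}$$

If $t\ge1$ and $\omega_t(x)>0$, then also $c_t(x)>\zeta$.

Let $\Lambda_t'$ be the closed $3\varepsilon$-neighbourhood of $\Lambda_t$, and set

$$R_t=I-P_{\Lambda_t'},\qquad V=\sum_{t=0}^{M-1}\omega_tR_{t+1},\qquad W=\frac{V}{\max\{\|V\|,\varepsilon^2\}} .$$

Let $\eta=2^{-M}/400$. For $z=(x,s)\in K$, define

$$\begin{cases}u_1=2\delta W(x),\\ u_2=\delta\max\{\eta-|s-s^*|,0\}\,(x-P_{\Lambda_M}x),\\ u_3=\delta P_{[-\eta,\eta]}(s-s^*),\\ Tz=P_K(x-u_1-u_2,\ s-u_3).\end{cases} \tag{3.7}$$

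The small terms $u_2$ and $u_3$ will give $T$ the right fixed point set without disclosing $\iota$.

**Part 2. Properties of the mapping.** We first show that

$$\langle V(x),x-p\rangle\ge2\varepsilon\sum_t\omega_t(x)\|R_{t+1}x\|\ge2\varepsilon\|V(x)\|,\quad\forall p\in\Lambda_M. \tag{3.8}$$

Let $p=X_M\xi$ with $\xi\in Z$, and suppose that $\omega_t(x)>0$ and $R_{t+1}x\ne0$. Put $y=P_{\Lambda_{t+1}}x$. Then $\|x-y\|>3\varepsilon$, and $R_{t+1}x$ is a positive multiple of $x-y$. The projection inequality gives

$$\langle x-y,x-X_{t+1}\xi\rangle\ge\|x-y\|^2.$$

By (3.4)–(3.6),

$$|\langle x-y,p-X_{t+1}\xi\rangle|\le\sum_{j>t+1}\|E^*_{\iota(j)}(x-y)\|\,\|b_j(\xi)\|\le(2\zeta+\nu B)B\le3\varepsilon^2 .$$

Hence $\langle x-y,x-p\rangle\ge2\varepsilon\|x-y\|$, and (3.8) follows.

From (3.8), $\|W\|\le1$ and $\delta\le\varepsilon$, we get $\langle u_1,x-p\rangle\ge\|u_1\|^2$. The scalar factor in $u_2$ is at most $\frac12$, so $\langle u_2,x-p\rangle\ge2\|u_2\|^2$. Also $u_3(s-s^*)\ge u_3^2$.

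By (3.4), $\Lambda_M\times\{s^*\}\subset K$. Using $\|u_1+u_2\|^2\le\frac32\|u_1\|^2+3\|u_2\|^2$, we obtain

$$\|Tz-q\|^2\le\|z-q\|^2-\tfrac12\|u_1\|^2-\|u_2\|^2-u_3^2,\quad\forall q\in\Lambda_M\times\{s^*\}.$$

Taking $z=q$ shows that $Tq=q$. Conversely, $Tz=z$ forces $u_3=0$ and $u_2=0$, so that $s=s^*$ and $x\in\Lambda_M$. Therefore

$$\Gamma=Fix(T)=\Lambda_M\times\{s^*\},$$

and $T$ is quasi-nonexpansive.

Now consider the Lipschitz constant. Each $R_t$ is nonexpansive and bounded by 2 on the unit ball, and each $\omega_t$ is $(2/\zeta)$-Lipschitz. Given two points, Lemma 2.3(b) shows that at most $1+4/\zeta^2$ weights are nonzero at one or both of them. So $V$ has Lipschitz constant at most

$$1+\frac4\zeta\Big(1+\frac4{\zeta^2}\Big)\le21\varepsilon^{-12}.$$

Since $W$ is the projection of $\varepsilon^{-2}V$ onto the unit ball, $u_1$ is $42\delta\varepsilon^{-14}$-Lipschitz. The terms $u_2$ and $u_3$ have Lipschitz constants at most $3\delta$ and $\delta$. Thus $T$ is $(1+\delta\varepsilon^{-15})$-Lipschitz.

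**Part 3. No point $z=(x,s)\in K$ with $c_M(x)\le\zeta$ is an $(\varepsilon,\delta)$-solution.** For such a point the weights sum to 1.

*Case 1: $\|V(x)\|\ge\varepsilon^2$.* Then $\|W(x)\|=1$. Apply (3.8) with $p=X_M(w\mathbf 1_{\{o\}})$, which has norm $w$. We get $\langle W(x),x\rangle\ge2\varepsilon-w$, and so

$$\|(x-u_1,s)\|^2\le1+4\delta w.$$

Thus $P_K$ moves $(x-u_1,s)$ by at most $2\delta w$. Since $\|u_2\|+|u_3|\le3\delta\eta$, it follows that

$$r(z)\ge2\delta-2\delta w-3\delta\eta>\delta.$$

*Case 2: $\|V(x)\|<\varepsilon^2$.* Since $\|x-p\|\le2$ for $p\in\Lambda_M$, inequality (3.8) gives $\sum_t\omega_t(x)\|R_{t+1}x\|<\varepsilon$. So there are $t<M$ and $\xi\in Z$ with $\omega_t(x)>0$ and $\|x-X_{t+1}\xi\|<4\varepsilon$. By (3.5) and (3.6),

$$\|b_{t+1}(\xi)\|\le4\varepsilon+2\zeta+\nu B\le5\varepsilon .$$

Consequently $\xi(v_t)\le5\varepsilon$, and $\bar x:=X_t\xi$ satisfies $\|x-\bar x\|\le9\varepsilon$. Also $t\ge1$, because $\xi(o)=w>5\varepsilon$.

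Take $p$ from (G). Since $\|\nabla g(x)\|\le1$ and $\|\bar x-p\|\le1$,

$$\mathrm{Gap}(z)\ge\langle\nabla g(\bar x),\bar x-p\rangle-2\|x-\bar x\|\ge2\varepsilon>\varepsilon .$$

**Part 4. The probability estimate.** Choose $\iota$ and $s^*$ uniformly and independently, and fix the random seed of the algorithm. We may assume that it queries $z_1,\dots,z_{M-1}$ and outputs $z_M$. Write $z_k=(x_k,s_k)$.

Consider a simulated run in which the $k$-th query is answered by (3.7) with three changes:

- $c_j$ is replaced by $0$ for all $j\ge k$;
- $u_2$ is replaced by $0$;
- $u_3$ is replaced by $\delta\eta$ if $s_k\ge s^*$, and by $-\delta\eta$ otherwise.

In this formula $\omega_t=0$ for $t\ge k$. So the answer depends only on $z_k$, on $\iota(1),\dots,\iota(k)$, and on one sign. It is the true answer whenever

$$c_j(x_k)\le\zeta\ \text{ for all }j\ge k,\qquad\text{and}\qquad|s_k-s^*|\ge\eta. \tag{3.9}$$

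In the simulated run, $x_k$ is determined by $s^*$ and $\iota(1),\dots,\iota(k-1)$. Given these, each $\iota(j)$ with $j\ge k$ is uniform on at least $N-M$ indices. By Lemma 2.3(b), the first condition in (3.9) fails for some $k\le M$ with probability at most

$$\frac{2M^2}{\zeta^2(N-M)}\le\frac1{100}.$$

Given $\iota$, all possible sign sequences together produce fewer than $2^M$ values of $s_1,\dots,s_M$. So the second condition fails for some $k\le M$ with probability at most $2^M\cdot4\eta=1/100$.

If (3.9) holds for all $k\le M$ in the simulated run, then by induction that run is the true run. Its output satisfies $c_M(x_M)\le\zeta$, and by Part 3 it is not an $(\varepsilon,\delta)$-solution. The success probability is therefore at most $1/50$ for each seed. Averaging over the seed gives a pair $(\iota,s^*)$ with the required property. □

We can now prove the main theorem.

**Theorem 3.2.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $0<\delta\le\varepsilon\le\varepsilon_0$. There are a Euclidean space of dimension at most $\varepsilon^{-25}$, with unit ball $K$, and a $C^\infty$ function $g$, with $\nabla g(0)=0$ and $\nabla g$ 1-Lipschitz on $K$, such that the following holds.*

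*For every randomized algorithm making at most $2^{c/\varepsilon^2}$ evaluations, there is a quasi-nonexpansive, $(1+\delta\varepsilon^{-15})$-Lipschitz mapping $T_1=T_2:K\to K$ on which it finds an $(\varepsilon,\delta)$-solution with probability at most $1/50$.*

*Proof.* Fix nondecreasing functions $\sigma,\varphi\in C^\infty(\mathbb R)$ such that:

- $\sigma$ is odd, $\sigma=0$ on $[0,\frac12]$ and $\sigma=1$ on $[1,\infty)$;
- $\varphi(\beta)=\beta$ on $[0,1]$, and $\varphi$ is constant on $(-\infty,-1]$ and on $[2,\infty)$.

Choose an absolute constant $\kappa\in(0,1]$ for which the gradient of $\kappa\sigma(\alpha)\varphi(\beta)$ is $\frac12$-Lipschitz. Set

$$w=420\varepsilon/\kappa,\qquad m=\lfloor(40w)^{-2}\rfloor,\qquad Z=Z_0,$$

$$\psi(\alpha,\beta)=-\kappa w^2\sigma(\alpha/w)\varphi(\beta/w),\qquad g(x)=\sum_{i=1}^N\psi(E_i^*x).$$

The function $g$ does not depend on $\iota$. The gradient $\nabla\psi$ is $\frac12$-Lipschitz and vanishes on the disc of radius $w/2$. In particular, $\nabla g(0)=0$.

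By Lemma 2.3(b), at most $4/\zeta^2\le1/\nu$ indices contribute to $\nabla g$ at two given points $x,y$ of the unit ball. Lemma 2.3(a), applied to the corresponding map and to its adjoint, gives

$$\|\nabla g(x)-\nabla g(y)\|\le\sqrt2\cdot\tfrac12\cdot\sqrt2\,\|x-y\|=\|x-y\|.$$

It remains to verify (G). Let $t$ and $\xi$ be as in (G). In the notation of (3.3), we have $\xi_0=w$ and $\xi_k\le5\varepsilon<w$. Put

$$a_i=-\frac{\partial G_t}{\partial\xi_i}(\xi),\qquad1\le i\le k.$$

Since $\xi\ge0$, every $a_i$ is nonnegative. Also $a_i=0$ whenever $\xi_i\ge2w$. For the first index $i$ with $\xi_i<w$,

$$a_i\ge\kappa w\,\sigma(\xi_{i-1}/w)\,\varphi'(\xi_i/w)=\kappa w.$$

Hence $\|a\|\ge\kappa w$.

Define $\xi'$ by $\xi'(o)=w$, by $\xi_i'=a_i/(10\|a\|)$ on the rest of the path, and by $\xi'=0$ elsewhere. Then $\xi'\in Z$, because $w^2+\frac1{100}\le\frac1{25}$ and $w+\sqrt m/10\le1/\varepsilon$. Moreover,

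$$\langle\nabla G_t(\xi),\xi-\xi'\rangle\ge\|a\|\Big(\frac1{10}-2w\sqrt m\Big)\ge\frac{\kappa w}{20}=21\varepsilon. \tag{3.10}$$

Let $\bar x=X_t\xi$ and $p=X_M\xi'$. We compare the two sums

$$\langle\nabla g(\bar x),\bar x-p\rangle=\sum_{i=1}^N\langle\nabla\psi(E_i^*\bar x),E_i^*\bar x-E_i^*p\rangle,$$

$$\langle\nabla G_t(\xi),\xi-\xi'\rangle=\sum_{j=1}^t\langle\nabla\psi(b_j(\xi)),b_j(\xi)-b_j(\xi')\rangle .$$

By (3.5), only the indices $i=\iota(j)$ with $j\le t$ contribute to the first sum. For such an index, both corresponding terms vanish unless $\|E_i^*\bar x\|\ge w/2-\nu B\ge\zeta$. This leaves at most $2/\zeta^2$ pairs of terms. By (3.4) and (3.5), the two terms of each pair differ by at most $\nu B$.

The sums therefore differ by at most $2\nu B/\zeta^2=12\varepsilon^2\le\varepsilon$. Together with (3.10), this proves (G). Finally, $M>2^{c/\varepsilon^2}$ for a suitable absolute $c>0$, and Lemma 3.1 applies. □

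We now turn to nonexpansive mappings and to convex objectives, where the exponential cost disappears. Part (i) below combines the conditional gradient argument [9, 7] with a classical estimate for convex combinations of approximate fixed points (cf. [17]).

**Theorem 3.3.** *Let $K,g,T_1,T_2$ be as in Section 1, and let $0<\varepsilon\le LD^2$ and $\delta>0$. A deterministic algorithm finds an $(\varepsilon,\delta)$-solution within the following number of evaluations.*

*(i) If $T_1$ and $T_2$ are $\lambda$-strictly pseudocontractive, in particular if they are nonexpansive:*
$$\Big(2+\frac{2LD^2\Delta}{\varepsilon^2}\Big)\Big(1+\frac{D^4}{4\gamma^6\delta^4}\Big).$$

*(ii) If $g$ is convex on $K$:*
$$1+\Big(1+\frac{2\Delta}\varepsilon\Big)\frac{D^2}{\gamma^2\delta^2}.$$

*Proof.* (i) We use Lemma 2.2 with $\delta'=2\gamma^2\delta^2/D$. A first call, with $S=K$, gives a starting point. Given the current point $x$, apply the lemma to

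$$S=\{p\in K:\langle\nabla g(x),x-p\rangle\ge\varepsilon\}.$$

If it reports that $S\cap\Gamma=\emptyset$, then $\mathrm{Gap}(x)\le\varepsilon$, and we output $x$. If it returns a point $p$, replace $x$ by $x+\frac{\varepsilon}{LD^2}(p-x)$. This lowers $g$ by at least $\varepsilon^2/(2LD^2)$, which gives the stated count.

The output is a convex combination $x=\sum_j\theta_jp_j$ of points with $r(p_j)\le\delta'$. The mapping $U=\lambda I+(1-\lambda)T_i$ is nonexpansive [1], so $\|p_j-Ux\|\le\delta'+\|p_j-x\|$. Therefore

$$4\gamma^2\|x-T_ix\|^2=\|x-Ux\|^2=\sum_j\theta_j\big(\|p_j-Ux\|^2-\|p_j-x\|^2\big)\le2D\delta'.$$

Hence $r(x)\le\delta$.

(ii) Fix $z\in K$, and put $\mu=\varepsilon/(2D^2)$ and $f=g+\mu\|\cdot-z\|^2$. Start with $C=K$ and evaluate at the minimizer $x$ of $f$ on $C$. As long as $r(x)>\delta$, replace $C$ by $C\cap\mathcal H(x)$ and repeat.

The optimality condition gives $\mathrm{Gap}(x)\le2\mu D^2=\varepsilon$ at every stage. By (2.1), each cut raises $\min_Cf$ by at least $\mu\gamma^2\delta^2$. The total increase is at most $\Delta+\mu D^2$. □

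For $\Lambda\in[1,\infty]$, let $\mathcal N_\Lambda(\varepsilon,\delta)$ be the least number of evaluations that suffices to find an $(\varepsilon,\delta)$-solution with probability at least $\frac12$. The worst case is taken over unit balls $K$ of all finite dimensions, objectives with $L=1$ and $\|\nabla g\|\le1$ on $K$, and $\Lambda$-Lipschitz quasi-nonexpansive mappings. The value $\Lambda=\infty$ means that no continuity is required.

**Corollary 3.1.** *As $\varepsilon\to0$, the following hold.*

*(a) $\log\mathcal N_\infty(\varepsilon,\delta)=\Theta(\varepsilon^{-2})$, uniformly for $2^{-1/\varepsilon^2}\le\delta\le\varepsilon$.*

*(b) For every fixed $\Lambda>1$, $\log\mathcal N_\Lambda(\varepsilon,\varepsilon^{16})=\Theta(\varepsilon^{-2})$. In contrast, $\mathcal N_1(\varepsilon,\varepsilon^{16})$ is bounded by a polynomial in $1/\varepsilon$.*

*Proof.* Combine Theorems 3.1, 3.2 and 3.3(i), with $D=2$ and $\Delta\le2$. For $\delta=\varepsilon^{16}$, the mappings of Theorem 3.2 are $(1+\varepsilon)$-Lipschitz. □

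Our last application concerns the objective $g(z)=\frac12\langle Az,z\rangle$, which is treated in [12, Theorem 3.3] for strongly positive $A$. On $\mathbb R^d\times\mathbb R^d\times\mathbb R$, consider the self-adjoint operator of norm 1 given by

$$A(x',x'',s)=(-x'',-x',0),\qquad\text{so that}\qquad g(z)=-\langle x',x''\rangle. \tag{3.11}$$

**Theorem 3.4.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. For $0<\delta\le\varepsilon\le\varepsilon_0$, there is a dimension $2d+1\le\varepsilon^{-25}$ in which the conclusion of Theorem 3.2 holds for the objective (3.11), with $2^{c/\varepsilon}$ in place of $2^{c/\varepsilon^2}$.*

*Proof.* Set

$$w=5\sqrt\varepsilon,\quad m=\Big\lfloor\frac1{625\varepsilon}\Big\rfloor-1,\quad Z=\{\xi\in Z_0:\xi\le w\},\quad\psi(\alpha,\beta)=-\alpha\beta .$$

Let $t$ and $\xi$ be as in (G). Let $\xi'$ equal $w$ on the path from $o$ to $v_t$, and $0$ elsewhere. Then $\xi'\in Z$, since $(m+1)w^2\le\frac1{25}$ and $(m+1)w\le1/\varepsilon$.

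For $\alpha,\beta\in[0,w]$, we have $\alpha(w-\beta)+\beta(w-\alpha)\ge w(\alpha-\beta)$. Hence (3.3) gives

$$\langle\nabla G_t(\xi),\xi-\xi'\rangle=\sum_{i=1}^k\big[\xi_{i-1}(w-\xi_i)+\xi_i(w-\xi_{i-1})\big]\ge w(w-5\varepsilon)\ge21\varepsilon .$$

For this objective,

$$\nabla g(X_t\xi)=\sum_{j\le t}E_{\iota(j)}\nabla\psi(b_j(\xi)),\qquad\|\nabla\psi(b)\|=\|b\|.$$

Expand $\langle\nabla g(X_t\xi),X_t\xi-X_M\xi'\rangle$ as a double sum. Its diagonal terms add up to $\langle\nabla G_t(\xi),\xi-\xi'\rangle$. By (3.4), the other terms contribute at most $2\nu B^2\le\varepsilon$ in absolute value. So (G) holds with $p=X_M\xi'$, and Lemma 3.1 completes the proof. □

We close with three remarks.

(1) The mappings in Theorems 3.2 and 3.4 are continuous and act in finite dimension, so $I-T$ is demiclosed at the origin. They satisfy all the assumptions placed on the mappings in [12]. Since the dimension is polynomial in $1/\varepsilon$, no algorithm finds $(\varepsilon,\delta)$-solutions for this class with a number of evaluations polynomial in the dimension, $1/\varepsilon$ and $1/\delta$, even for quadratic objectives.

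(2) The lower bounds concern the criterion of Definition 1.1, with no error bound relating $r(x)$ to the distance from $\Gamma$. The weaker requirement
$$r(x)\le\delta,\qquad\langle\nabla g(x),x-p\rangle\le\varepsilon+\tfrac L2\|x-p\|^2\quad\forall p\in\Gamma,$$
can be met at polynomial cost. Start from a point with $r(x)\le\delta$, and apply Lemma 2.2 with $\delta'=\delta$ to the convex set $\{p\in K:\langle\nabla g(x),x-p\rangle-\frac L2\|x-p\|^2\ge\varepsilon\}$. Each call either certifies $x$ or returns a replacement at which $g$ is smaller by at least $\varepsilon$.

(3) The powers of $\varepsilon$ in the dimension and in the Lipschitz constant have not been optimized. We have not determined the sharp exponent for quadratic objectives, which lies between the orders $1/\varepsilon$ and $1/\varepsilon^2$, or the complexity when $\delta$ is much larger than $\varepsilon$.

## REFERENCES

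1. F. E. Browder, W. V. Petryshyn: *Construction of fixed points of nonlinear mappings in Hilbert space*, J. Math. Anal. Appl. **20** (1967), 197–228.
2. J. Cao, R. Jiang, E. Yazdandoost Hamedani, A. Mokhtari: *On the complexity of finding stationary points in nonconvex simple bilevel optimization*, arXiv:2507.23155 (2025).
3. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford: *Lower bounds for finding stationary points I*, Math. Program. **184** (2020), 71–120.
4. Y. Ding, Y.-X. Yuan: *Deterministic oracle complexity for Goldstein stationarity in nonsmooth nonconvex optimization with constraints*, arXiv:2611.06739 (2026).
5. M. D. Hirsch, C. H. Papadimitriou, S. A. Vavasis: *Exponential lower bounds for finding Brouwer fixed points*, J. Complexity **5** (1989), 379–416.
6. H. Iiduka: *Fixed point optimization algorithm and its application to power control in CDMA data networks*, Math. Program. **133** (2012), 227–242.
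7. R. Jiang, N. Abolfazli, A. Mokhtari, E. Yazdandoost Hamedani: *A conditional gradient-based method for simple bilevel optimization with convex lower-level problem*, Proceedings of AISTATS, 2023.
8. D. Körnlein: *Quantitative strong convergence for the hybrid steepest descent method*, arXiv:1610.00517 (2016).
9. S. Lacoste-Julien: *Convergence rate of Frank–Wolfe for non-convex objectives*, arXiv:1607.00345 (2016).
10. P.-E. Maingé: *A hybrid extragradient-viscosity method for monotone operators and fixed point problems*, SIAM J. Control Optim. **47** (2008), 1499–1515.
11. A. S. Nemirovsky, D. B. Yudin: *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
12. T. M. M. Sow: *Iterative computation for solving convex optimization problems over the set of common fixed points of quasi-nonexpansive and demicontractive mappings*, Facta Univ. Ser. Math. Inform. **36** (2021), 475–487.
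13. W. Takahashi, Y. Takeuchi, R. Kubota: *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl. **341** (2008), 276–286.
14. B. Woodworth, N. Srebro: *Tight complexity bounds for optimizing composite objectives*, Advances in Neural Information Processing Systems **29** (2016).
15. I. Yamada: *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings*, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, North-Holland, 2001, 473–504.
16. I. Yamada, N. Ogura: *Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings*, Numer. Funct. Anal. Optim. **25** (2004), 619–655.
17. E. H. Zarantonello: *Projections on convex sets in Hilbert space and spectral theory*, in: Contributions to Nonlinear Functional Analysis, Academic Press, 1971, 237–424.
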